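\documentclass[a4paper,12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=purple,citecolor=purple]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normf}[1]{\Vert{#1}\Vert_F}
\newcommand{\norms}[1]{\Vert{#1}\Vert_2}

\begin{document}

\title{Counting column exchanges without the maximum volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
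\maketitle

\begin{abstract}
Osinsky and Kozyrev showed that column exchanges with threshold $c>1$ select $k$ columns of $X\in\R^{m\times n}$, through which the remaining columns are expressed with small coefficients, in $O(nkm+nm^2\log\log m+nm^2/\log c)$ operations. We give a simpler proof for the same algorithms and the same range of parameters. It compares each iterate with the last one, and so needs no relation between locally and globally maximal volumes. The proof also shows that the term $nkm$ can be avoided, and that for $k\geq 2m-1$ an ordinary pivoted QR start leads to only $O(m\log\log k+m/\log c)$ exchanges.

\vspace{6pt}
\noindent\textbf{Keywords:} subset selection, column exchange, volume maximization, optimal design

\vspace{6pt}
\noindent\textbf{AMS subject classifications:} 65F55, 90C27, 62K05
\end{abstract}

\section{Introduction}

Let $X\in\R^{m\times n}$ have rank $m$ and columns $x_j$, and let $m\leq k\leq n$. We look for a set $\cS\subseteq\overline{1,n}$ of $k$ indices such that the submatrix $X_\cS$ has rank $m$ and the coefficient vectors $X_\cS^\dag x_j$ are short. Given $c\geq1$, the target is
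\begin{equation}\label{eqn:column}
\norms{X_\cS^\dag x_j}^2\leq L:=\frac{m+(c^2-1)k}{k-m+1}\quad\text{for all } j\notin\cS\,,
\end{equation}
together with
\begin{equation}\label{eqn:norms}
\normf{X_\cS^\dag X}^2\leq m+L(n-k)\,,\qquad \norms{X_\cS^\dag X}^2\leq 1+L(n-k)\,.
\end{equation}

These bounds are reached by exchanging columns for as long as an exchange multiplies $\vol(X_\cS)=\sqrt{\det(X_\cS X_\cS^T)}$ by more than $c$. This is the Dominant algorithm~\cite{Osinsky24}, which for $k=m$ is Maxvol~\cite{Maxvol}. In optimal design it is known as Fedorov's exchange method~\cite{Madan,LauZhou}. Started from the pivots of column pivoted QR (CPQR), it makes $O(m\log_c k)$ exchanges~\cite{Osinsky24,BMV}.

Osinsky and Kozyrev~\cite{OK} introduced a variant, Dominant-split, that guarantees~\eqref{eqn:column} and~\eqref{eqn:norms} at $O(nm)$ operations per exchange. They also gave an initialization of cost $O(nkm+nm^2\log\log m)$, after which either algorithm makes $O(m/\log c)$ exchanges. These statements (Theorems~1 and~3 in~\cite{OK}, with the cost from Propositions~3 and~4 there) form their main result: \eqref{eqn:column} and~\eqref{eqn:norms} are reached in
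\begin{equation}\label{eqn:cost}
O(nkm+nm^2\log\log m+nm^2/\log c)
\end{equation}
operations. The same authors later obtained~\eqref{eqn:norms} with $c=1$ by derandomized volume sampling~\cite[Theorem~1]{KO}. That theorem concerns neither~\eqref{eqn:column} nor the number of exchanges.

The proof of~\eqref{eqn:cost} in~\cite{OK}, the only one we know, measures progress against a submatrix of maximum volume. It first bounds the ratio of the global maximum to a local one. This bound is then used in an analysis of the initial exchanges in two phases. It is used again in an analysis of greedy column addition, where maxima of different sizes are compared by the Cauchy--Binet formula.

\subsection{Our contribution}

We prove the main result of~\cite{OK} in full (Theorems~\ref{thm:bounds} and~\ref{thm:main} below), replacing these three arguments by a single estimate, Proposition~\ref{stt:count}. The idea is to measure progress against the set at which the run \emph{ends}. That set is fewer columns away as the run proceeds: it differs from the current set in no more columns than there are exchanges left, and the number of exchanges left is limited by the volume still to be gained. We have not seen this observation used for the present problem.

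Greedy addition then needs no analysis, because the proof works for arbitrary appended columns. This removes the term $nkm$ from~\eqref{eqn:cost} (Corollary~\ref{cor:padding}). We also get a new bound for the plain CPQR start (Corollary~\ref{cor:plain}).

The other ingredients are known, and we include their short proofs. The AM--GM and averaging arguments of Section~\ref{sec:prelim} appear in~\cite{OK} and, in part, in~\cite{Osinsky18,Madan,BMV}. The estimate for greedy removal is the one in~\cite{OK}. Obtaining a double logarithm from the geometric decay of a logarithmic volume gap is an idea found in Khachiyan's work~\cite{Khachiyan}, and also in~\cite{Osinsky18,OK}.

\subsection{Organization}

Section~\ref{sec:prelim} recalls the exchange algorithms and proves~\eqref{eqn:column} and~\eqref{eqn:norms}. Section~\ref{sec:count} contains the new estimate, from which Section~\ref{sec:init} deduces~\eqref{eqn:cost}. Section~\ref{sec:max} is a supplement with short proofs of the volume bounds of~\cite{OK}, which the main argument no longer uses. Section~\ref{sec:conclusion} sums up.

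\section{Preliminaries}\label{sec:prelim}

Write $G_\cS=X_\cS X_\cS^T$ and $D(\cS)=\det G_\cS=\vol^2(X_\cS)$. When $D(\cS)>0$, put
\[
l_j(\cS)=x_j^TG_\cS^{-1}x_j=\norms{X_\cS^\dag x_j}^2\,,\qquad \lambda(\cS)=\max_{j\notin\cS}l_j(\cS)\,,
\]
with $\lambda(\overline{1,n})=0$. Inside $O(\cdot)$, double logarithms are taken to be at least $1$.

\subsection{Volume ratios}

For $s\notin\cS$ and $r\in\cS$, the matrix determinant lemma and $\operatorname{tr}(G_\cS^{-1}G_\cS)=m$ give
\begin{equation}\label{eqn:basic}
\frac{D(\cS+s)}{D(\cS)}=1+l_s(\cS)\,,\qquad \frac{D(\cS-r)}{D(\cS)}=1-l_r(\cS)\,,\qquad \sum_{j\in\cS}l_j(\cS)=m\,.
\end{equation}
In particular, $l_r(\cS)\leq1$ for $r\in\cS$. Enlarging $\cS$ increases $G_\cS$ in the semidefinite order, so it cannot decrease $D$ or increase any $l_j$.

\begin{proposition}\label{stt:amgm}
If $D(\cS)>0$, then every $\cT\subseteq\overline{1,n}$ satisfies
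\begin{equation}\label{eqn:amgm}
\left(\frac{D(\cT)}{D(\cS)}\right)^{1/m}\leq\frac1m\sum_{j\in\cT}l_j(\cS)\leq1+\frac{|\cT\setminus\cS|}{m}\,\lambda(\cS)\,.
\end{equation}
If $\cS$ contains the set $\cI$ of the $m$ pivots of CPQR, then also
\begin{equation}\label{eqn:cpqr}
D(\cT)\leq|\cT|^mD(\cS)\,.
\end{equation}
\end{proposition}

\begin{proof}
The AM--GM inequality for eigenvalues says that $\det(AA^T)^{1/m}\leq\normf{A}^2/m$ for any $A$ with $m$ rows. The choice $A=G_\cS^{-1/2}X_\cT$ and the last identity in~\eqref{eqn:basic} give~\eqref{eqn:amgm}.

In the factor $R$ of CPQR, each diagonal entry has the largest absolute value in its row. Divide each row by that entry and restore the original column order. The resulting matrix $Z$ has the same volume ratios as $X$, entries in $[-1,1]$, and $|\det Z_\cI|=1$. The choice $A=Z_\cT$ gives $D(\cT)\leq|\cT|^mD(\cI)\leq|\cT|^mD(\cS)$.
\end{proof}

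\subsection{Dominant and Dominant-split algorithms}

Algorithm~\ref{alg:split} is Dominant-split. We omit its optional orthogonalization of the rows of $X$, which changes no $l_j$. Dominant differs only in line~\ref{line:pair}, where it maximizes $\gamma$ over all pairs $s\notin\cS$, $r\in\cS$. For $k=n$ both return at once.

\begin{algorithm}[htbp]
\caption{Dominant-split~\cite{OK}.}\label{alg:split}
\begin{algorithmic}[1]
\Require $X$, a set $\cS$ with $|\cS|=k$ and $D(\cS)>0$, threshold $c\geq1$.
\Loop
\State\label{line:pair} Take $s\in\argmax_{j\notin\cS}l_j(\cS)$, then $r\in\argmin_{j\in\cS}l_j(\cS+s)$.
\State $\gamma\gets D(\cS+s-r)/D(\cS)$.
\State \textbf{if} $\gamma\leq c^2$ \textbf{then return} $\cS$ \textbf{else} $\cS\gets\cS+s-r$.
\EndLoop
\end{algorithmic}
\end{algorithm}

When a column is added or removed, the Sherman--Morrison formula updates $G_\cS^{-1}$ and all $l_j$ in $O(nm)$ operations. By~\eqref{eqn:basic}, an exchange of Dominant-split therefore costs $O(nm)$. Dominant also keeps the numbers $x_r^TG_\cS^{-1}x_s$, updated by the same formula, and evaluates $\gamma=(1+l_s)(1-l_r)+(x_r^TG_\cS^{-1}x_s)^2$ for all pairs. Its exchange costs $O(nk)$. The set-up and the final test add $O(nm^2)$ operations to a run of Dominant-split and $O(nkm)$ to a run of Dominant.

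\begin{theorem}[Theorem~1 in~\cite{OK}]\label{thm:bounds}
For $c\geq1$, both algorithms return a set satisfying~\eqref{eqn:column} and~\eqref{eqn:norms}. If $c>1$ and the starting set contains the CPQR pivots, they make at most $\frac m2\log_ck$ exchanges, which cost $O(nm^2\log_ck)$ for Dominant-split.
\end{theorem}

\begin{proof}
\textbf{Proof of bounds.} The volume strictly increases, so the run is finite. Let $k<n$ (otherwise~\eqref{eqn:column} is vacuous), and at any iteration take $s\notin\cS$ with $l_s(\cS)=\lambda(\cS)$. In both algorithms $D(\cS+s-j)\leq\gamma D(\cS)$ for all $j\in\cS$. By~\eqref{eqn:basic},
\[
(k+1-m)(1+\lambda(\cS))D(\cS)=\sum_{j\in\cS+s}D(\cS+s-j)\leq(1+k\gamma)D(\cS)\,,
\]
that is,
\begin{equation}\label{eqn:gain}
\lambda(\cS)\leq\frac{m+(\gamma-1)k}{k-m+1}\,.
\end{equation}
At termination $\gamma\leq c^2$, which gives~\eqref{eqn:column}. Up to column order, $X_\cS^\dag X=[\,\Pi\ \ B\,]$, where $\Pi$ is an orthogonal projector of rank $m$ and $\normf{B}^2\leq L(n-k)$. Since $\normf{\Pi}^2=m$ and $\norms{\Pi+BB^T}\leq1+\normf{B}^2$, we get~\eqref{eqn:norms}.

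\textbf{Proof of complexity.} If there are $N$ exchanges, then $c^{2N}\leq k^m$ by~\eqref{eqn:cpqr}.
\end{proof}

\section{Counting the exchanges}\label{sec:count}

The last count credits every exchange with the smallest admissible gain $c^2$. For $k\geq2m-1$, an exchange far from the end of the run must gain much more. To see this, we apply~\eqref{eqn:amgm} with the final set in the role of $\cT$.

\begin{proposition}\label{stt:count}
Let $k\geq2m-1$ and $c>1$. Let $\cS_0,\dots,\cS_N$ be the sets visited by Dominant or Dominant-split, and put $h_t=\frac1m\ln\bigl(D(\cS_N)/D(\cS_t)\bigr)$. Then
\begin{equation}\label{eqn:count}
N\leq4m\ln(1+h_0)+\frac{12m}{\ln c}\,.
\end{equation}
\end{proposition}

\begin{proof}
Put $\eps=\ln c^2$. An exchange brings in one column and adds at least $\eps$ to $\ln D$, so
\begin{equation}\label{eqn:distance}
|\cS_N\setminus\cS_t|\leq N-t\leq mh_t/\eps\,.
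\end{equation}
Fix $t<N$, write $h=h_t$, and let $a=m(h_t-h_{t+1})\geq\eps$, so that the next exchange has $\gamma=e^a$. Since $k-m+1\geq k/2$, inequality~\eqref{eqn:gain} gives $\lambda(\cS_t)\leq2m/k+2(e^a-1)$. Insert this into~\eqref{eqn:amgm} with $\cT=\cS_N$, bounding $|\cS_N\setminus\cS_t|$ by $k$ for the first summand and by~\eqref{eqn:distance} for the second:
\[
e^h\leq3+2h\,\frac{e^a-1}{\eps}\leq(3+2h)\,\frac{ae^a}{\eps}\leq4e^{h/2}\,\frac{ae^a}{\eps}\,.
\]
Here we used $e^a-1\leq ae^a$, $\eps\leq ae^a$ and $1+h/2\leq e^{h/2}$. Thus $1/a\leq4e^{a-h/2}/\eps$, which is at most $6e^{-h/4}/\eps$ unless $a>(1+h)/4$. In either case
\[
\frac1a\leq f(h):=\frac{4}{1+h}+\frac6\eps\,e^{-h/4}\,.
\]
Hence $1\leq m(h_t-h_{t+1})f(h_t)$ for every $t<N$. As $f$ is decreasing and $h_N=0$, summation over $t$ yields
\[
N\leq m\int_0^{h_0}f(h)\,dh\leq4m\ln(1+h_0)+\frac{24m}{\eps}\,.\qedhere
\]
\end{proof}

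For the CPQR start, \eqref{eqn:cpqr} gives $h_0\leq\ln k$, and we obtain the following.

\begin{corollary}\label{cor:plain}
If $k\geq2m-1$, $c>1$ and the starting set contains the CPQR pivots, then both algorithms make at most $4m\ln(1+\ln k)+12m/\ln c$ exchanges.
\end{corollary}

\section{Choosing the starting set}\label{sec:init}

Algorithm~\ref{alg:init} is the initialization of~\cite{OK}. We use $p$ in place of $2m-1$ only to include the case $n<2m-1$.

\begin{algorithm}[htbp]
\caption{Advanced initialization~\cite{OK}.}\label{alg:init}
\begin{algorithmic}[1]
\Require $X$ and $k\in\overline{m,n}$.
\State Extend the CPQR pivots arbitrarily to a set of size $p=\min(n,2m-1)$.
\State\label{line:core} Apply Algorithm~\ref{alg:split} to it with threshold $c_0$, where $c_0^2=\min\left(e,\,1+\frac{2m}{2m-1}\right)$. Call the result $\cP$ and set $\cS\gets\cP$.
\State While $|\cS|>k$, remove an index $r\in\argmin_{j\in\cS}l_j(\cS)$.
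\State\label{line:add} While $|\cS|<k$, append an index $s\in\argmax_{j\notin\cS}l_j(\cS)$.
\State \textbf{return} $\cS$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theorem~3 in~\cite{OK}, with the cost of initialization]\label{thm:main}
Let $k\in\overline{m,n}$ and $c>1$. Algorithm~\ref{alg:init} takes $O(nkm+nm^2\log\log m)$ operations. Started from its output, Dominant-split and Dominant each make at most $24m/\ln c$ exchanges, which cost $O(nm^2/\log c)$ and $O(nkm/\log c)$ respectively. In particular, \eqref{eqn:column} and~\eqref{eqn:norms} are reached at the cost~\eqref{eqn:cost}.
\end{theorem}

\begin{proof}
\textbf{Initialization.} If $p=n$, line~\ref{line:core} makes no exchanges and $\lambda(\cP)=0$. Otherwise $p=2m-1$. Since $c_0^2>2$, there are then $O(m\log\log m)$ exchanges by Corollary~\ref{cor:plain}, and $\lambda(\cP)\leq(m+2m)/m=3$ by~\eqref{eqn:column}. In both cases
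\begin{equation}\label{eqn:three}
l_j(\cP)\leq3\quad\text{for all }j\in\overline{1,n}\,.
\end{equation}
CPQR costs $O(nm^2)$, and the $|k-p|\leq k$ removals or additions cost $O(nm)$ each. This proves the first claim.

\textbf{Number of exchanges.} Let $\cS_0,\dots,\cS_N$ be the subsequent run with threshold $c$, and put $\eps=\ln c^2$.
\begin{enumerate}[wide]
\item If $k\geq2m-1$, then $\cS_0\supseteq\cP$, so $\lambda(\cS_0)\leq3$. By~\eqref{eqn:amgm} and~\eqref{eqn:distance},
\[
1+h_0^2/2\leq e^{h_0}\leq1+3h_0/\eps\,.
\]
Hence $\ln(1+h_0)\leq h_0\leq6/\eps=3/\ln c$, and~\eqref{eqn:count} gives $N\leq24m/\ln c$.

\item If $k<2m-1$, then $k\leq p$. By~\eqref{eqn:basic}, a removal from a set of size $i$ multiplies $D$ by at least $1-m/i=\binom{i-1}{m}/\binom im$. Therefore $\binom kmD(\cP)\leq\binom pmD(\cS_0)$. By~\eqref{eqn:amgm} and~\eqref{eqn:three}, every $\cT$ of size $k$ satisfies
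\begin{equation}\label{eqn:removal}
D(\cT)\leq\left(\frac{3k}{m}\right)^mD(\cP)\leq3^m\binom kmD(\cP)\leq3^m\binom pmD(\cS_0)\,.
\end{equation}
With $\cT=\cS_N$ and $\binom pm\leq4^m$ this gives $c^{2N}\leq12^m$, so $N\leq2m/\ln c$.\qedhere
\end{enumerate}
\end{proof}

The main result of~\cite{OK} is now proved. The only property of line~\ref{line:add} that we needed is $\cS_0\supseteq\cP$, so the work spent on choosing the appended columns can be saved.

\begin{corollary}\label{cor:padding}
Let line~\ref{line:add} of Algorithm~\ref{alg:init} append arbitrary indices. Then, for all $k\in\overline{m,n}$ and $c>1$, this initialization followed by Dominant-split reaches~\eqref{eqn:column} and~\eqref{eqn:norms} in $O(nm^2\log\log m+nm^2/\log c)$ operations in total.
\end{corollary}

This expression is also quoted in the conclusion of~\cite{OK}, but the initialization analysed there includes the greedy additions, and the total proved is~\eqref{eqn:cost}.

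\section{Comparing with the maximum volume}\label{sec:max}

Nothing in this section is used above. The intermediate volume bounds of~\cite{OK} are of independent interest, so we show that they too follow quickly from~\eqref{eqn:amgm}. For the first one we keep the starting point of~\cite{Osinsky18,OK}. The inequality $k\mu\leq m$ below takes the place of the case analysis in~\cite{OK}.

\begin{theorem}[Theorem~2 in~\cite{OK}]\label{thm:local}
Suppose that Algorithm~\ref{alg:split} with threshold $c\geq1$ makes no exchange on $\cS$. Then every $\cT$ of size $k$ satisfies
\[
\vol(X_\cT)\leq\left(\frac{(k+1)L}{m}\right)^{m/2}\vol(X_\cS)\,.
\]
If $L\geq1$, as is the case for $k\leq2m-1$, the factor $k+1$ can be replaced by $k$.
\end{theorem}

\begin{proof}
Write $l_j=l_j(\cS)$ and $\lambda=\lambda(\cS)\leq L$. By~\eqref{eqn:amgm} it suffices to bound $\sum_{j\in\cT}l_j$. If $L\geq1$, all $l_j$ are at most $L$, and the sum is at most $kL$. If $k=n$, the sum is $m\leq kL$.

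Otherwise take $s\notin\cS$ with $l_s=\lambda$ and $r\in\cS$ with the smallest $l_r=\mu$, so that $k\mu\leq m$. The stopping rule gives $(1+\lambda)(1-\mu)\leq(1+\lambda)(1-l_r(\cS+s))\leq c^2$, that is, $\lambda-\mu\leq c^2-1+\lambda\mu$. The right-hand side is nonnegative and $|\cT\setminus\cS|=|\cS\setminus\cT|\leq k$, so
\[
\sum_{j\in\cT}l_j\leq m+|\cT\setminus\cS|(\lambda-\mu)\leq m+k(c^2-1)+mL=(k+1)L\,.\qedhere
\]
\end{proof}

The second item below uses a recursion of the kind familiar from greedy submodular maximization~\cite{NWF}; see~\cite{Madan} for greedy addition in optimal design.

\begin{proposition}[Propositions~3 and~4 in~\cite{OK}]\label{stt:volumes}
Let $\cT$ maximize the volume among sets of size $k$.
\begin{enumerate}
\item For $k\leq2m-1$ and $c>1$, a set $\cS$ of size $k$ with $\vol(X_\cS)\geq c^{-m}\binom{2m-1}{m}^{-1/2}\vol(X_\cT)$ can be found in $O(nm^2\log\log m+nm^2/\log c)$ operations.
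\item For $k\geq2m-1$, the output of Algorithm~\ref{alg:init} has $\vol(X_\cS)\geq6^{-m/2}\vol(X_\cT)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[wide]
\item Before the removals, run Algorithm~\ref{alg:split} on $\cP$ with threshold $c_1$, where $c_1^2=(1+c^2)/2\geq c$. By Theorem~\ref{thm:main} with $k=p$, this takes at most $48m/\ln c$ exchanges. By~\eqref{eqn:column}, all $l_j$ are then at most $c^2$, so~\eqref{eqn:removal} holds with $c^2$ in place of $3$.

\item For the set $\cS$ of size $i$ in line~\ref{line:add}, let $g_i=(D(\cS)/D(\cT))^{1/m}$ and $\lambda_i=\lambda(\cS)\leq3$. We show by induction that $g_i\geq i/(6k)$ for $p\leq i\leq k$. By~\eqref{eqn:amgm} and~\eqref{eqn:three}, $g_p\geq m/(3k)\geq p/(6k)$. For $i<k$, \eqref{eqn:amgm} gives $g_i\lambda_i/m\geq(1-g_i)/k$. Since $\ln(1+\lambda_i)\geq\lambda_i/4$,
\[
g_{i+1}=g_i(1+\lambda_i)^{1/m}\geq g_i+\frac{g_i\lambda_i}{4m}\geq\left(1-\frac1{4k}\right)g_i+\frac1{4k}\geq\frac{i}{6k}+\frac{5}{24k}\geq\frac{i+1}{6k}\,.\qedhere
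\]
\end{enumerate}
\end{proof}

The proof of Theorem~3 in~\cite{OK} also uses the constant $6$ for the output of Algorithm~\ref{alg:init} when $k<2m-1$. That step relies on $\binom{2m-1}{m}\leq2^m$, which fails for $m\geq3$. The corrected calculation gives $12$, as in~\eqref{eqn:removal}, and the statement of the theorem is unaffected.

\section{Conclusion}\label{sec:conclusion}

The complexity bound of Osinsky and Kozyrev follows from AM--GM, averaging, and a comparison of each iterate with the last one. For $k\geq2m-1$, the final run needs nothing from its starting set beyond $\lambda(\cS_0)=O(1)$, and the plain CPQR start adds only $O(m\log\log k)$ to the bound on the number of exchanges. Proposition~\ref{stt:count} uses $k-m+1\geq k/2$. We do not know whether the plain CPQR start admits a similar bound when $k$ is close to $m$.

\begin{thebibliography}{99}

\bibitem{Osinsky24}
A.~I. Osinsky. Volume-based subset selection. \emph{Numerical Linear Algebra with Applications}, 31(1):e2525, 2024.

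\bibitem{Maxvol}
S.~A. Goreinov, I.~V. Oseledets, D.~V. Savostyanov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. How to find a good submatrix. In \emph{Matrix Methods: Theory, Algorithms and Applications}, pages 247--256. World Scientific, 2010.

\bibitem{Madan}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie. Combinatorial algorithms for optimal design. In \emph{Proceedings of the Thirty-Second Conference on Learning Theory}, PMLR 99, pages 2210--2258, 2019.

\bibitem{LauZhou}
L.~C. Lau and H.~Zhou. A local search framework for experimental design. \emph{SIAM Journal on Computing}, 51(4):900--951, 2022.

\bibitem{BMV}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

\bibitem{OK}
A.~Osinsky and I.~Kozyrev. Subset selection for matrices by column exchange. arXiv:2604.14418, 2026.

\bibitem{KO}
I.~Kozyrev and A.~Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.

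\bibitem{Osinsky18}
A.~Osinsky. Rectangular maximum volume and projective volume search algorithms. arXiv:1809.02334, 2018.

\bibitem{Khachiyan}
L.~G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 21(2):307--320, 1996.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14:265--294, 1978.

\end{thebibliography}

\end{document}
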